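\documentclass[10pt,twocolumn,amsmath,amssymb,aps,prx,nofootinbib]{revtex4-2}
\usepackage{braket,amsthm,bm,dsfont}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{restate}{Restatement}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\id}{\mathds{1}}

\begin{document}
\title{Convergence of Measurement-Based Quantum Diffusion Models\\ for Arbitrary Entangled Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that quantum diffusion driven by single-qubit weak measurements can generate any ensemble of $n$-qubit pure states from random product states, once it is supplemented by arbitrarily short random nearest-neighbor circuits. The Wasserstein error of the learned unitary reversal is at most $\epsilon/2+\ee^{-\lambda(T-T_0)}$, plus an arbitrarily small regularization error for singular targets. Here $\epsilon^2$ is the excess score-matching loss, $\lambda$ is the single-qubit depolarization rate, and $\lambda T_0=O(n^2)$. In contrast to the convergence theorem of Liu, Zhuang, Hou, and You, the bound is linear in the training error and contains no Lipschitz constant. For the unmodified protocol, we determine the worst-case distance to the product ensemble up to absolute constants: it is $\min\{1,\sqrt n\,\ee^{-\lambda T}\}$. We also show that a modification is necessary, since otherwise even the exact score generates only product states. The main tool is an explicit total-variation smoothing estimate for local Brownian circuits.
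\end{abstract}

\maketitle

\section{Introduction}

Diffusion models sample from a complicated distribution by learning to undo a process that turns it into a simple one~\cite{ho,song}. Their quantum counterparts aim to sample ensembles of quantum states~\cite{zhang,liu,xu,bompais,vu}. An experimentally attractive version is due to Liu, Zhuang, Hou, and You~\cite{liu}. Its forward process weakly measures each qubit along random Pauli axes, and its reverse process applies a learned control Hamiltonian to a random product state. Their distribution convergence theorem (Theorem~1 of Ref.~\cite{liu}) considers a controller with accuracy $\epsilon$ and Lipschitz constant $L$, run for a time $T=(C/L)\ln(1/\epsilon)$ with $0<C<1$. It states that
\begin{equation}\label{eq:old}
W_1(p_\theta,p_{\rm true})\le \frac{\sqrt2}{L}\,\epsilon^{1-C}+\epsilon^{-C}E_{\rm diff}(T).
\end{equation}
Here $E_{\rm diff}(T)\sim n\ee^{-\lambda T}$ is the Wasserstein distance from the diffused ensemble to the product ensemble, and $\lambda=4\gamma/3n$ for measurement strength $\gamma$. Convergence is concluded when $L\le\lambda$.

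However, this leaves open whether accurate training suffices to generate entangled states. The terminal error in Eq.~\eqref{eq:old} is amplified by $\epsilon^{-C}=\ee^{LT}$, and we will see that the resulting restriction $L\le\lambda$ excludes accurate controllers. Moreover, the decay of $E_{\rm diff}$ is inferred in Ref.~\cite{liu} from that of the average state, which bounds a Wasserstein distance only from below.

Later work has not closed this gap. Bompais, Gu\c{t}\u{a}, and Garrahan~\cite{bompais} derived the exact reversal of a general stochastic Schr\"odinger equation, without an error bound. Vu and Rebentrost~\cite{vu} proved error bounds for learned scores, in continuous and discrete time. Their forward process is Brownian motion on the whole pure-state manifold, which requires $4^n-1$ jump operators and a Haar-random prior. Their argument needs the diffused ensemble to approach the prior in a divergence such as relative entropy. Under single-qubit measurements, an entangled ensemble remains singular with respect to the product prior at all times. Exponential Wasserstein mixing of quantum trajectories is known in general~\cite{benoist}, and explicitly for some Clifford-randomized measurements~\cite{zhen}, but with constants depending on the Hilbert space dimension.

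\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\footnotesize
\begin{tabular}{llll}
\hline
 & Ref.~\cite{liu} & Ref.~\cite{vu} & This work\\
\hline
Noise operators & $3n$ & $4^n-1$ & $O(n)$\\
Their support & 1 qubit & global & $\le2$ qubits\\
Prior & product & Haar & dithered product\\
Restriction on $L$ & $L\le\lambda$ & none & none\\
Prior error amplified & by $\ee^{LT}$ & no & no\\
\hline
\end{tabular}
\caption{Convergence guarantees for the generation of pure-state ensembles.}
\label{tab}
\end{table}

In this work, we prove a guarantee that retains local noise and applies to every target ensemble (Tab.~\ref{tab}). We end the forward process with an arbitrarily short nearest-neighbor Brownian circuit, which we call a \emph{dither}. Theorem~\ref{thm:main} then replaces Eq.~\eqref{eq:old} by
\begin{equation}
W_1\le \epsilon/2+\ee^{-\lambda(T-T_0)},\qquad \lambda T_0=O(n^2),
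\end{equation}
where $\epsilon^2$ is now the excess training loss of a stochastic unitary controller. The bound also holds in total variation. For deterministic controllers, as used in Ref.~\cite{liu}, the theorem removes the amplification of the terminal error and the restriction on $L$. Proposition~\ref{prop:nogo} shows that both statements fail without the dither.

Two new estimates underlie the result. Theorem~\ref{thm:forward} gives $E_{\rm diff}(T)\le7\sqrt n\,\ee^{-\lambda T}$ for arbitrarily entangled inputs, with a matching lower bound. Theorem~\ref{thm:smooth} shows that the dither converts Wasserstein distance into total variation distance at a cost $\ee^{O(n^2)}$, although it drives only $O(n)$ directions of a manifold of dimension $2^{n+1}-2$. A polynomial measurement time pays this cost. The general strategy of making such a conversion with a short noise step has been used for classical samplers~\cite{chenode}. Bounding a relative entropy by a score-matching loss is also standard~\cite{songml,chen,vu}.

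\section{Forward Quantum Diffusion}

\subsection{Randomized Pauli Measurement}

Let $d=2^n$. We identify nonzero vectors of $\mathbb C^d$ with the pure states they represent, and use the trace distance
\begin{equation}
D(\phi,\psi)=\sqrt{1-|\!\braket{\phi|\psi}\!|^2}
\end{equation}
for normalized representatives. Let $W_1$ be the Wasserstein-1 distance with cost $D$, and let $\TV(p,q)=\sup_A|p(A)-q(A)|$. Since $D\le1$, we have $W_1\le\TV$. We write $\Sigma$ for the set of product states and $\nu$ for the uniform distribution on $\Sigma$.

We work in the continuous-time limit of the protocol of Ref.~\cite{liu}. Each operator in the set $\mathcal P_1$ of $3n$ single-qubit Paulis is monitored at rate $\kappa=\gamma/3n$:
\begin{equation}\label{eq:sse}
\dd\ket{\psi_t}=\sum_{P\in\mathcal P_1}\Big(-\frac\kappa2\,\delta P^2\,\dd t+\sqrt\kappa\,\delta P\,\dd w_P\Big)\ket{\psi_t}.
\end{equation}
Here $\delta P=P-\langle P\rangle$ and the $w_P$ are independent Wiener processes. We denote the law of $\psi_t$ by $p_t$. The average of a Pauli string of weight $|P|$ decays as $\ee^{-\lambda|P|t}$, with $\lambda=4\kappa$. All results hold for any $\kappa>0$.

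\subsection{Convergence to the Product Ensemble}

\begin{theorem}[Sharp Forward Convergence]\label{thm:forward}
For every $n\ge1$, every $T\ge0$, and every initial ensemble,
\begin{equation}\label{eq:forward}
W_1(p_T,\nu)\le7\sqrt n\,\ee^{-\lambda T}.
\end{equation}
For the initial state $\ket0^{\otimes n}$,
\begin{equation}
W_1(p_T,\nu)\ge\tfrac15\min\{1,\sqrt n\,\ee^{-\lambda T}\}.
\end{equation}
\end{theorem}

\emph{Proof sketch.} Isotropic weak measurement is known to approach a spin-coherent-state measurement~\cite{shojaee,jackson}. Motivated by this, we append a fictitious coherent-state measurement at time $T$ and propagate its outcome back to time $0$. This defines a random product basis. Conditioned on that basis, the Kraus operators of different qubits are independent, even for an entangled input. Each excitation in this basis is then damped by $\ee^{-2\lambda T}$ in mean square. The full proof is in App.~\ref{app:forward}.

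\subsection{Local Dither}

From now on $n\ge2$. Let $\mathcal P_2$ be the set of the $12n-9$ nonidentity Pauli strings supported within some pair $\{j,j+1\}$. The dither of strength $\tau$ is the Brownian circuit~\cite{lashkari}
\begin{equation}\label{eq:dither}
\dd\ket\psi=-\ii\sqrt\kappa\sum_{P\in\mathcal P_2}P\ket\psi\circ\dd w_P,
\end{equation}
run for a time $\tau/\kappa$, where $\circ$ denotes Stratonovich integration. We write $pB_\tau$ for the ensemble obtained by dithering $p$. The dither is a small perturbation when $\tau\ll1/n$, because
\begin{equation}\label{eq:small}
W_1(pB_\tau,p)\le\sqrt{12n\tau}.
\end{equation}
We call an ensemble \emph{regular} if it has a smooth, strictly positive density with respect to the Haar measure.

\begin{theorem}[Smoothing by a Local Dither]\label{thm:smooth}
For $0<\tau\le1$ and all ensembles $p,q$,
\begin{equation}\label{eq:smooth}
\TV(pB_\tau,qB_\tau)\le2\cdot6^{8n^2}\tau^{-2n}\,W_1(p,q).
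\end{equation}
Moreover, $pB_\tau$ is regular and satisfies Eq.~\eqref{eq:small}.
\end{theorem}

\emph{Proof sketch.} A rotation by the angle $a^{2n}$ about any Pauli string is an exact product of local rotations of total angle at most $3^{2n}a$. This forces the dither to damp harmonics of degree $\ell$ at a rate of at least $\ell^{1/n}\ee^{-O(n)}$. A dithered bounded function is therefore uniformly close to a polynomial of degree $\ee^{O(n^2)}\tau^{-2n}$, whose gradient is controlled by Bernstein's inequality. The full proof is in App.~\ref{app:smooth}.

Our forward process consists of Eq.~\eqref{eq:sse} on $[0,T]$, followed by Eq.~\eqref{eq:dither} on $[T,T']$, where $T'=T+\tau/\kappa$. No measurement follows this dither, so during training it can be applied to the decoded state on a classical computer. Define
\begin{equation}\label{eq:T0}
T_0=\frac{16n^2+2n\ln(1/\tau)}{\lambda}.
\end{equation}
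Since $14\sqrt n\,6^{8n^2}\le\ee^{16n^2}$ for $n\ge2$, the two theorems give
\begin{equation}\label{eq:terminal}
\TV(p_{T'},\nu B_\tau)\le\ee^{-\lambda(T-T_0)}
\end{equation}
for every initial ensemble. Note that $\lambda T_0=O(n^2)$ even for $\tau=2^{-n}$.

\section{Reverse Quantum Diffusion}

\subsection{Score Matching and Unitary Control}

Each Pauli string defines two vector fields on the pure-state manifold, a rotation and a measurement back-action:
\begin{equation}
\begin{split}
R_Pf(\psi)&=\partial_r f(\ee^{-\ii rP}\psi)|_{r=0},\\
M_Pf(\psi)&=\partial_r f(\ee^{rP}\psi)|_{r=0}.
\end{split}
\end{equation}
The forward process has generator $\mathcal A_t=G_0+\frac12\sum_PG_P^2$. In the measurement stage, $P$ runs over $\mathcal P_1$, with $G_P=\sqrt\kappa M_P$ and $G_0=2\kappa\sum_P\langle P\rangle M_P$. In the dither stage, $P$ runs over $\mathcal P_2$, with $G_P=\sqrt\kappa R_P$ and $G_0=0$.

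A \emph{score model} $s$ consists of one real function $s_P(\psi,t)$ for each noise field. Score models and Hamiltonians are taken to be smooth on each of the two closed time intervals. This assumption involves no quantitative bound. We use the implicit score-matching loss~\cite{hyvarinen,grong}
\begin{equation}\label{eq:loss}
\mathcal L(s)=\int_0^{T'}\!\dd t\,\sum_P\EE_{p_t}\big[s_P^2+2G_Ps_P\big],
\end{equation}
which is an average over forward trajectories. The \emph{excess loss} of a trained model $s_\theta$ is
\begin{equation}
\epsilon^2=\mathcal L(s_\theta)-\inf_s\mathcal L(s).
\end{equation}
For regular $p_0$, the infimum is attained at the exact score $s^*_P=\mathrm{div}(p_tG_P)/p_t$, and $\epsilon^2$ is the time-integrated mean-square score error (App.~\ref{app:reverse}).

To generate a state, we draw a product state from $\nu$, dither it with strength $\tau$, and apply one of the following controllers.

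\emph{Stochastic control.} In the reverse time $\bar t=T'-t$, we run the usual score-based reversal~\cite{song,bompais,vu}
\begin{equation}\label{eq:rev}
\dd\psi=\Big(-G_0+\sum_Ps_{\theta,P}G_P\Big)\dd\bar t+\sum_PG_P\circ\dd w_P .
\end{equation}
The field $R_P$ is generated by the Hamiltonian $P$, and $M_P$ by the state-dependent Hamiltonian $\ii[P,\ket\psi\!\bra\psi]$. Thus Eq.~\eqref{eq:rev} is a unitary evolution driven by classical random numbers, and the controller knows the state at all times.

\emph{Deterministic control.} We integrate $\partial_t\ket\psi=-\ii H_\theta(\psi,t)\ket\psi$ from $t=T'$ down to $t=0$. For regular $p_0$, the exact choice is the Hamiltonian $H_*$ of the probability flow $v_*=G_0-\frac12\sum_Ps^*_PG_P$. With $\Delta_\alpha(A)=\|(A-\langle A\rangle_\alpha)\ket\alpha\|$, we consider the hypotheses
\begin{align}
\EE_{\psi\sim p_t}\Delta_\psi\big(H_\theta(\psi,t)-H_*(\psi,t)\big)&\le\epsilon_v,\label{eq:acc}\\
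\Delta_\alpha\big(H_\theta(\psi,t)-H_\theta(\phi,t)\big)&\le L\,D(\psi,\phi),\label{eq:lip}
\end{align}
for all $t$ and all pure states $\alpha,\psi,\phi$.

Equation~\eqref{eq:lip} is the infinitesimal form of the Lipschitz hypothesis of Ref.~\cite{liu}. Our accuracy hypotheses differ from theirs. They require each forward step to be undone up to $O(\dd t)$, whereas a measurement step has a random part of order $\sqrt{\dd t}$ that no fixed bounded Hamiltonian can cancel. We therefore measure accuracy relative to the exact controller.

\subsection{Error Bound Analysis}

\begin{theorem}[Convergence for Arbitrary Ensembles]\label{thm:main}
Let $n\ge2$, $0<\tau\le1$, and $T>0$. Let $T_0$ be given by Eq.~\eqref{eq:T0}, and let $p_\theta$ be the generated ensemble.
\begin{enumerate}
\item[(i)] For every $p_0$ and every score model with excess loss $\epsilon^2$, stochastic control satisfies
\begin{equation}\label{eq:main}
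W_1(p_\theta,p_0)\le\TV(p_\theta,p_0)\le\frac\epsilon2+\ee^{-\lambda(T-T_0)}.
\end{equation}
\item[(ii)] For every regular $p_0$ and every $L>0$, deterministic control obeying Eqs.~\eqref{eq:acc} and \eqref{eq:lip} satisfies
\begin{equation}\label{eq:det}
W_1(p_\theta,p_0)\le\epsilon_v\frac{\ee^{LT'}-1}{L}+\ee^{-\lambda(T-T_0)}.
\end{equation}
\item[(iii)] For every regular $p_0$, the value $\epsilon=0$ is attained, and $\epsilon_v=0$ is attained with some finite $L$.
\end{enumerate}
\end{theorem}

\emph{Proof sketch.} First start the learned reversal from the true terminal ensemble $p_{T'}$. An entropy inequality gives the first term in (i), and Gr\"onwall's inequality gives the first term in (ii). Then replace $p_{T'}$ by $\nu B_\tau$. No controller can increase total variation distance, so by Eq.~\eqref{eq:terminal} this costs at most $\ee^{-\lambda(T-T_0)}$. The full proof is in App.~\ref{app:reverse}.

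For a singular target, such as a single Bell state, the loss may be unbounded below. We then dither the training states with strength $\delta\le1$ before measuring them. This plays the role of early stopping. The ensemble $p_0=p_{\rm true}B_\delta$ is regular, so for \emph{every} target $p_{\rm true}$,
\begin{equation}\label{eq:cor}
W_1(p_\theta,p_{\rm true})\le\frac\epsilon2+\ee^{-\lambda(T-T_0)}+\sqrt{12n\delta},
\end{equation}
and $\epsilon=0$ is attainable. The time $T_0$ depends neither on the target nor on $\delta$.

\subsection{The Protocol without Dither}

Suppose we omit the dither stage and start the reversal directly from $\nu$. Under the hypotheses of Theorem~\ref{thm:main}(ii), Theorem~\ref{thm:forward} yields
\begin{equation}\label{eq:plain}
W_1(p_\theta,p_0)\le\epsilon_v\frac{\ee^{LT}-1}{L}+7\sqrt n\,\ee^{(L-\lambda)T}.
\end{equation}
This has the form of Eq.~\eqref{eq:old}, with a proved terminal error of optimal order. It cannot be turned into a convergence guarantee for entangled ensembles.

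\begin{proposition}[Obstruction without Dither]\label{prop:nogo}
Let $n\ge2$, let $p_0$ be regular, and set $g=\EE_{p_0}D(\psi,\Sigma)>0$. Omit the dither stage and start from $\nu$.
\begin{enumerate}
\item[(i)] For every $T$, the exact stochastic and deterministic controllers both give $W_1(p_\theta,p_0)\ge g$.
\item[(ii)] There are $T_1<\infty$ and $\epsilon_1>0$ such that, for $T\ge T_1$, no Hamiltonian satisfies Eqs.~\eqref{eq:acc} and \eqref{eq:lip} with $L\le\lambda$ and $\epsilon_v\le\epsilon_1$.
\end{enumerate}
\end{proposition}

\emph{Proof sketch.} The exact reversal is composed of invertible single-qubit operations, which preserve entanglement classes~\cite{dur}. This gives (i). For (ii), the mean distance to $\Sigma$ decays at a rate of at least $3\lambda/2$, and an accurate reversal must expand it equally fast. The full proof is in App.~\ref{app:nogo}.

The proposition does not conflict with the numerical generation of Bell states in Ref.~\cite{liu}, because a trained network need not follow the exact flow. It shows that such success does not follow from accuracy alone.

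\section{Conclusion and Discussion}

\paragraph{Summary of contributions.}
(i) We determined the worst-case Wasserstein convergence of locally monitored qubits to the product ensemble, up to absolute constants. (ii) We proved an explicit smoothing estimate for nearest-neighbor Brownian circuits. (iii) We combined them into a generation guarantee for arbitrary ensembles, with local noise, polynomial diffusion time, and no Lipschitz constant. (iv) We showed that this guarantee fails for the unmodified protocol.

\paragraph{Broader implications.}
Single-qubit measurements compress the entanglement of the input to exponentially small scales without erasing it, and an exact reversal magnifies those scales again. Closeness to the prior in Wasserstein distance is therefore not enough to initialize a reverse process. Once the compression has taken place, a very weak local perturbation erases what remains.

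\paragraph{Limitations and outlook.}
Our results concern continuous time. As in the theorem of Ref.~\cite{liu}, accuracy is evaluated on the true trajectories, so decoder errors are not included. We do not bound the cost of training, of tracking the state, or of implementing the state-dependent Hamiltonians, and these may be exponential in $n$. In the deterministic bound, the training error is still multiplied by $\ee^{LT'}$, and the constant $L$ of an accurate controller may grow with $T$. We do not know whether the order $n^2$ of $\lambda T_0$ is optimal.

\onecolumngrid
\newpage
\appendix
\begin{center}
\textbf{\large Supplemental Material}
\end{center}

\section{Convergence of the Measured Ensemble}\label{app:forward}

This appendix proves Theorem~\ref{thm:forward} by coupling $\psi_T$ to a product state whose law is nearly uniform. Throughout, $u=\ee^{-\lambda T}$.

\subsection{The Kraus operator}

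We use the linear form of Eq.~\eqref{eq:sse}~\cite{barchielli}. Under a reference measure $\mathbb Q$, let $K=k_1\otimes\dots\otimes k_n$, where the $k_j$ are independent copies of the time-$T$ solution of
\begin{equation}
\dd k=\Big(-\frac{3\kappa}{2}\dd t+\sqrt\kappa\sum_{a=x,y,z}\sigma_a\,\dd w_a\Big)k,\qquad k(0)=\id .
\end{equation}
For a normalized input $\psi$, the physical law of $K$ is $\|K\psi\|^2\,\mathbb Q(\dd K)$, and $\psi_T$ is the state $K\psi$. We need three properties of $k$.
\begin{enumerate}
\item[(a)] Its law is invariant under unitary conjugation, by isotropy. It is also invariant under $k\mapsto k^\dagger$, which reverses the order of the independent, identically distributed Hermitian increments.
\item[(b)] $\det k=\ee^{-6\kappa T}$, because the Stratonovich drift is $-3\kappa\id$ and the $\sigma_a$ are traceless.
\item[(c)] For every unit vector $\chi$, $\EE_{\mathbb Q}\|k^\dagger\chi\|^2=1$ and $\EE_{\mathbb Q}\|k^\dagger\chi\|^{-2}=\ee^{4\kappa T}$.
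\end{enumerate}
For (c), It\^o's formula gives $\dd\|k\chi\|^2=2\sqrt\kappa\,\|k\chi\|^2\,\bm m\cdot\dd\bm w$, where $\bm m$ is the unit Bloch vector of $k\chi$. Thus $\|k\chi\|^2=\exp(2\sqrt\kappa\,w_T-2\kappa T)$ for a standard Wiener process $w$. Now use (a).

\subsection{Coupling to a product state}

Introduce an auxiliary product state $\chi=\bigotimes_j\chi_j$ and the probability measure
\begin{equation}
\mathbb M(\dd K,\dd\chi)=\|K^\dagger\chi\|^2\,\mathbb Q(\dd K)\,\nu(\dd\chi).
\end{equation}
Define the normalized product states $\xi\propto K^\dagger\chi$ and $\phi\propto K\xi$. Under $\mathbb M$, the pairs $(k_j,\chi_j)$ are independent, and the law of each is invariant under $(k,\chi)\mapsto(UkU^\dagger,U\chi)$ for unitary $U$. In particular, both $\xi$ and $\phi$ have law $\nu$ under $\mathbb M$. Put
\begin{equation}\label{eq:Ppsi}
\mathbb P_\psi=d\,|\!\braket{\xi|\psi}\!|^2\,\mathbb M=d\,|\!\bra\chi K\ket\psi\!|^2\,\mathbb Q\otimes\nu .
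\end{equation}
Since $d\int\ket\chi\!\bra\chi\nu(\dd\chi)=\id$, the operator $K$ has its physical law under $\mathbb P_\psi$.

\begin{lemma}\label{lem:couple}
Under $\mathbb P_\psi$,
\begin{equation}
\EE\,D(\psi_T,\phi)^2\le(1+u^2)^n-1,\qquad \EE\,D(\psi_T,\phi)\le(1+u^{3/2})^n-1 .
\end{equation}
\end{lemma}

\begin{proof}
Choose an orthonormal basis $(\xi_j,\xi_j^\perp)$ measurably as a function of the state $\xi_j$. Consider one qubit and drop the index $j$. By the definition of $\xi$, we have $|\!\bra\chi k\ket\xi\!|=\|k^\dagger\chi\|$ and $\bra\chi k\ket{\xi^\perp}=0$. The matrix of $k$ from the basis $(\xi,\xi^\perp)$ to the basis $(\chi,\chi^\perp)$ is therefore triangular, and
\begin{equation}
\|k\xi\|\ge\|k^\dagger\chi\|,\qquad\|k\xi^\perp\|=\frac{\det k}{\|k^\dagger\chi\|}.
\end{equation}
The ratio $r=\|k\xi^\perp\|/\|k\xi\|$ is thus at most $\det k/\|k^\dagger\chi\|^2$. By (b) and (c),
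\begin{equation}
\EE_{\mathbb M}\,r\le\ee^{-6\kappa T}=u^{3/2},\qquad\EE_{\mathbb M}\,r^2\le\ee^{-12\kappa T}\ee^{4\kappa T}=u^2 .
\end{equation}
The symmetry of $\mathbb M$ leaves $r$ unchanged and acts transitively on $\xi$, so $r$ is independent of $\xi$. Conditioned on $\xi$, the law of $k$ is still invariant under conjugation by unitaries diagonal in $(\xi,\xi^\perp)$. These multiply $\braket{k\xi|k\xi^\perp}/\|k\xi\|^2$ by an arbitrary phase. This quantity is bounded in modulus by $r$, hence integrable, so its conditional mean vanishes.

For $S\subseteq\{1,\dots,n\}$, let $\xi_S$ be the product vector with factors $\xi_j^\perp$ on $S$ and $\xi_j$ elsewhere. Put $c_S=\braket{\xi_S|\psi}$ and $e_S=K\xi_S/\|K\xi\|$. The qubits remain independent under $\mathbb M$ after conditioning on $\xi$, so
\begin{equation}\label{eq:orth}
\EE_{\mathbb M}\big[\braket{e_S|e_{S'}}\,\big|\,\xi\big]=\delta_{SS'}(\EE_{\mathbb M}r^2)^{|S|},\qquad
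\EE_{\mathbb M}\big[\|e_S\|\,\big|\,\xi\big]=(\EE_{\mathbb M}r)^{|S|}.
\end{equation}
Almost surely under $\mathbb P_\psi$, we have $c_\emptyset\ne0$, and $K\psi$ is proportional to $e_\emptyset+\sum_{S\neq\emptyset}(c_S/c_\emptyset)e_S$. The quantity $D(\psi_T,\phi)$ is the Euclidean distance from the unit vector $e_\emptyset$ to the complex line through $K\psi$. Hence
\begin{equation}
D(\psi_T,\phi)\le\frac1{|c_\emptyset|}\Big\|\sum_{S\ne\emptyset}c_Se_S\Big\| .
\end{equation}
Now $\mathbb P_\psi=d|c_\emptyset|^2\mathbb M$, and $\EE_{\mathbb M}\,d|c_S|^2=1$ because $\xi_S$ has law $\nu$. The first identity in Eq.~\eqref{eq:orth} gives $\EE D^2\le\sum_{S\ne\emptyset}u^{2|S|}$. The second identity, the triangle inequality, and $\EE_{\mathbb M}\,d|c_\emptyset c_S|\le1$ give $\EE D\le\sum_{S\ne\emptyset}u^{3|S|/2}$.
\end{proof}

\subsection{Error bound for the forward process}

\begin{restate}[Theorem~\ref{thm:forward}]
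Let $x=\sqrt n\,\ee^{-\lambda T}$. Then $W_1(p_T,\nu)\le7x$ for every input, and $W_1(p_T,\nu)\ge\frac15\min\{1,x\}$ for the input $\ket0^{\otimes n}$.
\end{restate}

\begin{proof}
By convexity of $W_1$, it suffices to prove the upper bound for a single input state $\psi$. We first find the law of $\phi$ under $\mathbb P_\psi$. Let $\bm m_j$ be the Bloch vector of $\phi_j$. By symmetry, there is a real number $c$, depending only on $\kappa T$, such that
\begin{equation}
\EE_{\mathbb M}\big[\,2\ket{\xi_j}\!\bra{\xi_j}\,\big|\,\phi_j\big]=\id+c\,\bm m_j\cdot\bm\sigma .
\end{equation}
By independence and Eq.~\eqref{eq:Ppsi}, the density of $\phi$ with respect to $\nu$ is
\begin{equation}
h(\phi)=\bra\psi\bigotimes_j(\id+c\,\bm m_j\cdot\bm\sigma)\ket\psi .
\end{equation}
To bound $c$, apply the construction to one qubit with $\psi=\ket0$. The mean of $\langle\sigma_z\rangle$ is $c/3$ for $\phi$ and $u$ for $\psi_T$. By Lemma~\ref{lem:couple}, these differ by at most $2\,\EE D\le2u$. Thus $|c|\le9u$.

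The functions $1,m_x,m_y,m_z$ are orthogonal on the sphere, and the last three have mean square $1/3$. Also, the sum of $\langle P\rangle_\psi^2$ over the strings supported in $S$ equals $2^{|S|}\Tr\rho_S^2\le2^{|S|}$, where $\rho_S$ is the reduced state of $\psi$. Therefore
\begin{equation}
\int(h-1)^2\,\dd\nu=\sum_{P\ne\id}\Big(\frac{c^2}3\Big)^{|P|}\langle P\rangle_\psi^2\le(1+54u^2)^n-1 .
\end{equation}
Lemma~\ref{lem:couple}, the bound $W_1\le\TV$, and the Cauchy--Schwarz inequality now give
\begin{equation}
W_1(p_T,\nu)\le\sqrt{\ee^{x^2}-1}+\tfrac12\sqrt{\ee^{54x^2}-1}.
\end{equation}
For $x\le1/7$, use $\ee^y-1\le2y$ on $[0,5/4]$ to bound this by $(\sqrt2+\sqrt{27})x\le7x$. For $x>1/7$, the claim follows from $W_1\le1$.

For the input $\ket0^{\otimes n}$, the average state is $\bar\rho_T=[(\id+u\sigma_z)/2]^{\otimes n}$. Convexity of the trace norm gives $W_1(p_T,\nu)\ge\frac12\|\bar\rho_T-\id/d\|_1$. Suppose $x\le1$ and put $a=n^{-1/2}$. The observable $O=\sin(a\sum_j\sigma_{z,j})$ is traceless, has norm at most one, and satisfies
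\begin{equation}
\Tr(\bar\rho_TO)=\mathrm{Im}\,(\cos a+\ii u\sin a)^n .
\end{equation}
The complex number on the right has modulus at least $(1-\frac1{2n})^n\ge\frac12$. Its argument $n\arctan(u\tan a)$ is at least $nua=x$, by concavity of $\arctan$, and at most $x\tan1<\pi/2$. Hence $\frac12\|\bar\rho_T-\id/d\|_1\ge\frac14\sin x\ge x/5$. The case $x>1$ follows because this trace distance is nonincreasing in $T$.
\end{proof}

\section{Smoothing by a Local Brownian Circuit}\label{app:smooth}

This appendix proves Theorem~\ref{thm:smooth}. On functions, the dither acts as $B_\tau=\exp(\frac\tau2\sum_{P\in\mathcal P_2}R_P^2)$.

\subsection{Harmonics on the pure-state manifold}

We use the standard orthogonal decomposition $L^2(\mathbb{CP}^{d-1})=\bigoplus_{\ell\ge0}\mathcal H_\ell$ for the normalized Haar measure. The space $\mathcal H_\ell$ consists of the harmonic polynomials of bidegree $(\ell,\ell)$ in $(\psi,\bar\psi)$, restricted to the unit sphere, and is invariant under unitaries~\cite{rudin}. We record three consequences.
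\begin{enumerate}
\item[(H1)] For $f\in\mathcal H_\ell$, $\|f\|_\infty\le\sqrt{\dim\mathcal H_\ell}\,\|f\|_2\le(\ell+1)^{d-1}\|f\|_2$. The first inequality holds because the reproducing kernel is constant on the diagonal. The second follows by counting monomials.
\item[(H2)] On $\mathcal H_\ell$, each $R_P$ is anti-Hermitian with norm at most $2\ell$, since $r\mapsto f(\ee^{-\ii rP}\psi)$ is a trigonometric polynomial of degree at most $2\ell$.
\item[(H3)] On $\mathcal H_\ell$, the sum over all Pauli strings satisfies $-\sum_{P\ne\id}R_P^2=2d\,\ell(\ell+d-1)$. Indeed, this Casimir operator is a multiple of the Laplacian, whose eigenvalues are proportional to $\ell(\ell+d-1)$. The constant is fixed by $f=\langle Q\rangle\in\mathcal H_1$, for which each of the $d^2/2$ strings anticommuting with $Q$ contributes $4$.
\end{enumerate}

\subsection{A spectral estimate}

Strings in $\mathcal P_2$ are assigned \emph{depth} one. If $Q$ has depth at most $j$ and anticommutes with some $P\in\mathcal P_2$, then $\pm\ii PQ$ has depth at most $j+1$. We call $Q\to\pm\ii PQ$ a \emph{move}.

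\begin{lemma}\label{lem:depth}
Every nonidentity Pauli string has depth at most $2n$.
\end{lemma}

\begin{proof}
On a pair of neighboring qubits, one move takes a Pauli string $Q$ to any string $Q'$ that anticommutes with it, by choosing $P\propto QQ'$. Any two nonidentity strings on the pair anticommute with a common third one, since two nonzero linear functionals on $\mathbb F_2^4$ can simultaneously take the value one. Thus two moves connect any two nonidentity strings on the pair.

Let the target be $A_1\otimes\dots\otimes A_n$, with last nonidentity factor at site $r$. If $r=1$, it has depth one. Otherwise start from $\sigma_{x,1}$. For $j=1,\dots,r-2$, change the pair $(j,j+1)$ to $A_j\otimes\sigma_x$. Finally, change the pair $(r-1,r)$ to $A_{r-1}\otimes A_r$. This takes at most $2(n-1)$ moves.
\end{proof}

The next proof follows H\"ormander's method of controlling a commutator direction through products of flows~\cite{hormander}. An exact identity for Pauli rotations lets us keep all constants explicit.

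\begin{lemma}\label{lem:gap}
If $\ell\ge4^n$, $f\in\mathcal H_\ell$, and $\|f\|_2=1$, then
\begin{equation}
\mathcal E:=\sum_{P\in\mathcal P_2}\|R_Pf\|_2^2\ge162^{-n}\,\ell^{1/n}.
\end{equation}
\end{lemma}

\begin{proof}
For a Pauli string $Q$, define
\begin{equation}
\omega_Q(s)=\sup_{|r|\le s}\|f\circ\ee^{\ii rQ}-f\|_2 .
\end{equation}
By invariance of the Haar measure, $U\mapsto\|f\circ U-f\|_2$ is subadditive under products of unitaries. For $P\in\mathcal P_2$, we have $\omega_P(s)\le s\sqrt{\mathcal E}$.

Set $a=\ell^{-1/(2n)}\le1/2$. Suppose $P\in\mathcal P_2$ anticommutes with $Q$, and let $Q'=\ii PQ$. For $|b|\le1/2$,
\begin{equation}
\ee^{\ii aP}\ee^{\ii bQ}\ee^{-\ii aP}=\cos b+\ii\sin b\cos2a\;Q+\ii\sin b\sin2a\;Q' .
\end{equation}
Put $2c=\arctan(\tan b\cos2a)$, so that $|c|\le|b|$, and multiply by $\ee^{-\ii cQ}$ on both sides. The first two terms combine into a positive multiple of the identity. The last term is unchanged, because $Q'$ anticommutes with $Q$. Since the product is unitary,
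\begin{equation}\label{eq:word}
\ee^{-\ii cQ}\,\ee^{\ii aP}\,\ee^{\ii bQ}\,\ee^{-\ii aP}\,\ee^{-\ii cQ}=\ee^{\ii sQ'},\qquad s=\arcsin(\sin b\sin2a).
\end{equation}
The angle $s$ is continuous and odd in $b$. Since $\sin y\ge y\sin1$ on $[0,1]$, for $b\ge0$ we have $s\ge2ab\sin^21\ge ab$. As $b$ ranges over $[-a^j,a^j]$, the angle $s$ therefore covers $[-a^{j+1},a^{j+1}]$. Equation~\eqref{eq:word} gives
\begin{equation}
\omega_{Q'}(a^{j+1})\le2a\sqrt{\mathcal E}+3\,\omega_Q(a^j),\qquad j\ge1 .
\end{equation}
By induction, a string of depth $j$ satisfies $\omega_Q(a^j)\le(2\cdot3^{j-1}-1)a\sqrt{\mathcal E}$. Since $a^{2n}=1/\ell$, Lemma~\ref{lem:depth} yields
\begin{equation}\label{eq:omega}
\omega_Q(1/\ell)\le3^{2n}\ell^{-1/(2n)}\sqrt{\mathcal E}\qquad\text{for every }Q\ne\id .
\end{equation}

By (H3), some $Q$ has $\|R_Qf\|_2^2\ge2\ell^2/d$. By (H2), the eigenvalues $\ii\mu$ of $R_Q$ obey $|\mu|\le2\ell$, so $|\ee^{\ii\mu/\ell}-1|\ge(\sin1)|\mu|/\ell$. For this $Q$,
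\begin{equation}
\omega_Q(1/\ell)\ge\frac{\sin1}{\ell}\|R_Qf\|_2\ge\frac{\sqrt2\sin1}{\sqrt d}\ge2^{-n/2}.
\end{equation}
Comparison with Eq.~\eqref{eq:omega} proves the lemma.
\end{proof}

\subsection{From Wasserstein distance to total variation}

\begin{restate}[Theorem~\ref{thm:smooth}]
Let $n\ge2$, $0<\tau\le1$, and $N=(6^{4n}/\tau)^{2n}$. Then $\TV(pB_\tau,qB_\tau)\le2N\,W_1(p,q)$. The ensemble $pB_\tau$ is regular, and $W_1(pB_\tau,p)\le\sqrt{12n\tau}$.
\end{restate}

\begin{proof}
Let $f$ be real and continuous with $|f|\le1$. Let $F=B_\tau f$, and let $F_\ell$ be its component in $\mathcal H_\ell$. Then $F$ is continuous and $|F|\le1$.

For $\ell>N$, put $y=\ell^{1/(2n)}>1296^n/\tau$. Using $4^n\ge8n$, $\ln y\le y/2$, and $\ell^2\ge\ell+1$, we find
\begin{equation}
\frac{\tau\,\ell^{1/n}}{2\cdot162^n}\ge\frac{8^ny}{2}\ge4ndy\ge8nd\ln y=4d\ln\ell\ge(d+2)\ln(\ell+1).
\end{equation}
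The generator of $B_\tau$ is self-adjoint and preserves $\mathcal H_\ell$. Lemma~\ref{lem:gap} therefore gives $\|F_\ell\|_2\le(\ell+1)^{-d-2}$, and (H1) gives
\begin{equation}
\|F_\ell\|_\infty\le(\ell+1)^{-3}\qquad(\ell>N).
\end{equation}
Thus $\sum_\ell F_\ell$ converges uniformly to $F$. Its low-degree part $\sum_{\ell\le N}F_\ell$ has supremum norm at most $1+N^{-2}$.

Any two pure states $\psi,\phi$ are joined by a path $\cos r\,\ket\psi+\sin r\,\ket{\psi^\perp}$ with $0\le r\le\arcsin D(\psi,\phi)\le\frac\pi2D(\psi,\phi)$. Along it, $F_\ell$ is a trigonometric polynomial of degree at most $2\ell$. Bernstein's inequality states that a trigonometric polynomial $h$ of degree $m$ obeys $\|h'\|_\infty\le m\|h\|_\infty$. Applying it to the low-degree part as a whole, and to each remaining term separately, we get
\begin{equation}
\Big|\frac{\dd F}{\dd r}\Big|\le2N(1+N^{-2})+\sum_{\ell>N}\frac{2\ell}{(\ell+1)^3}\le\frac52N .
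\end{equation}
Hence $|F(\psi)-F(\phi)|\le4N\,D(\psi,\phi)$, and
\begin{equation}
\TV(pB_\tau,qB_\tau)=\frac12\sup_f\big|\EE_pB_\tau f-\EE_qB_\tau f\big|\le2N\,W_1(p,q).
\end{equation}

The fields $R_P$ with $P\in\mathcal P_2$ preserve the Haar measure. By Lemma~\ref{lem:depth}, their Lie brackets span every tangent space. On a compact connected manifold, the heat kernel of the sum of squares of such fields is smooth~\cite{hormander} and strictly positive~\cite{bony} at positive times. Thus $pB_\tau$ is regular.

Finally, the average state under the dither obeys $\partial_\tau\bar\rho=\sum_{P\in\mathcal P_2}(P\bar\rho P-\bar\rho)$. Starting from $\psi$, this gives $\bar\rho\ge\ee^{-12n\tau}\ket\psi\!\bra\psi$. The mean of $D^2$ between input and output is $1-\bra\psi\bar\rho\ket\psi\le12n\tau$, which proves the last claim.
\end{proof}

\section{Error Bounds for the Reverse Process}\label{app:reverse}

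This appendix proves Theorem~\ref{thm:main}. We use the following standard facts about a stochastic differential equation with smooth coefficients on a compact manifold~\cite{kunita}. It generates a flow of smooth diffeomorphisms, and the derivatives of the flow and of its inverse have moments of all orders. Consequently, its Kolmogorov equation has a smooth solution for smooth data, and a smooth positive initial density remains smooth and positive. No ellipticity is required. We apply these facts to the two stages separately.

\begin{restate}[Theorem~\ref{thm:main}]
(i) Stochastic control gives $\TV(p_\theta,p_0)\le\epsilon/2+\ee^{-\lambda(T-T_0)}$. (ii) For regular $p_0$, Eqs.~\eqref{eq:acc} and \eqref{eq:lip} imply Eq.~\eqref{eq:det}. (iii) For regular $p_0$, both training errors can vanish.
\end{restate}

\begin{proof}[Proof of (i)]
Let $f$ be smooth and positive. Let $F(\psi,t)$ be the expected value of $f$ at the output of Eq.~\eqref{eq:rev}, started from $\psi$ at forward time $t$. Then $F$ is positive, $F(\cdot,0)=f$, and
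\begin{equation}
\partial_tF=\Big(-G_0+\sum_Ps_{\theta,P}G_P+\frac12\sum_PG_P^2\Big)F .
\end{equation}
The functions $h_P=G_P\ln F$ form a score model. Using $G_P^2F/F=G_Ph_P+h_P^2$, we obtain
\begin{equation}
(\partial_t+\mathcal A_t)\ln F=\sum_P\Big(s_{\theta,P}h_P+\frac12h_P^2+G_Ph_P\Big).
\end{equation}
Apply It\^o's formula along the forward process and compare with Eq.~\eqref{eq:loss}:
\begin{equation}
\EE_{p_{T'}}\ln F(\cdot,T')-\EE_{p_0}\ln f=\frac12\big[\mathcal L(s_\theta+h)-\mathcal L(s_\theta)\big]\ge-\frac{\epsilon^2}2 .
\end{equation}
Let $q$ be the output law of Eq.~\eqref{eq:rev} started from $p_{T'}$, so that $\EE_qf=\EE_{p_{T'}}F(\cdot,T')$. Jensen's inequality gives
\begin{equation}
\EE_{p_0}\ln f-\ln\EE_qf\le\epsilon^2/2 .
\end{equation}
By the Donsker--Varadhan formula, the supremum of the left side over $f$ is $\mathrm{KL}(p_0\|q)$. Pinsker's inequality then gives $\TV(p_0,q)\le\epsilon/2$.

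The laws $q$ and $p_\theta$ are the images of $p_{T'}$ and $\nu B_\tau$ under the same Markov kernel. By Eq.~\eqref{eq:terminal}, $\TV(q,p_\theta)\le\ee^{-\lambda(T-T_0)}$. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
Since $p_0$ is regular, so is every $p_t$, and $s^*$ is smooth. Integration by parts gives
\begin{equation}\label{eq:ibp}
\EE_{p_t}G_Ph=-\EE_{p_t}[s_P^*h]
\end{equation}
for smooth $h$. Taking $h=G_Pf$ shows that $\partial_t\EE_{p_t}f=\EE_{p_t}\mathcal A_tf=\EE_{p_t}[v_*f]$. This is the continuity equation of the smooth field $v_*$, so the flow of $H_*$ transports the laws $p_t$. Let $\Phi_*$ and $\Phi_\theta$ be the backward flow maps of $H_*$ and $H_\theta$ from time $T'$ to time $0$. Then $\Phi_*$ maps $p_{T'}$ to $p_0$.

Suppose two states $\psi,\phi$ move under instantaneous Hamiltonians $H_1,H_2$. Unitary invariance of $D$ and the triangle inequality give $|\partial_tD(\psi,\phi)|\le\Delta_\psi(H_1-H_2)$ for almost every $t$. If $\psi$ follows $H_*$ and $\phi$ follows $H_\theta$, Eq.~\eqref{eq:lip} implies
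\begin{equation}
|\partial_tD(\psi,\phi)|\le\Delta_\psi\big(H_*(\psi,t)-H_\theta(\psi,t)\big)+L\,D(\psi,\phi).
\end{equation}
Start both from the same state drawn from $p_{T'}$. Then $\psi$ has law $p_t$ at time $t$. As in Ref.~\cite{liu}, Gr\"onwall's inequality now applies, and Eq.~\eqref{eq:acc} gives
\begin{equation}\label{eq:gron}
\EE_{\psi\sim p_{T'}}D(\Phi_\theta\psi,\Phi_*\psi)\le\epsilon_v\frac{\ee^{LT'}-1}{L}.
\end{equation}
This bounds the $W_1$ distance from $p_0$ to the image of $p_{T'}$ under $\Phi_\theta$. By Eq.~\eqref{eq:terminal}, that image is within $\ee^{-\lambda(T-T_0)}$ of $p_\theta$ in total variation, and hence in $W_1$.
\end{proof}

\begin{proof}[Proof of (iii)]
By Eq.~\eqref{eq:ibp},
\begin{equation}
\mathcal L(s)-\mathcal L(s^*)=\int_0^{T'}\dd t\sum_P\EE_{p_t}(s_P-s_P^*)^2 .
\end{equation}
Thus the smooth model $s^*$ has $\epsilon=0$. The Hamiltonian $H_*$ has $\epsilon_v=0$, and it is Lipschitz because it is smooth on a compact set.
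\end{proof}

\section{The Reverse Process without Dither}\label{app:nogo}

In this appendix $T'=T$ and the prior is $\nu$. The proof of Eq.~\eqref{eq:gron} is unchanged. Applied to two solutions driven by $H_\theta$, the same differential inequality shows that $\Phi_\theta$ is $\ee^{LT}$-Lipschitz. Replacing $p_T$ by $\nu$ therefore costs at most $\ee^{LT}W_1(p_T,\nu)$, and Theorem~\ref{thm:forward} gives Eq.~\eqref{eq:plain}.

\begin{restate}[Proposition~\ref{prop:nogo}]
Let $n\ge2$, let $p_0$ be regular, and let $g=\EE_{p_0}D(\psi,\Sigma)$. (i) The exact controllers give $W_1(p_\theta,p_0)\ge g>0$. (ii) For some $T_1$ and $\epsilon_1>0$, Eqs.~\eqref{eq:acc} and \eqref{eq:lip} cannot hold with $T\ge T_1$, $L\le\lambda$, and $\epsilon_v\le\epsilon_1$.
\end{restate}

\begin{proof}
For $n\ge2$, the set $\Sigma$ is a closed submanifold of Haar measure zero, so $g>0$.

(i) For $P\in\mathcal P_1$, the operator $\ee^{rP}$ maps product states to product states. Thus every $M_P$ is tangent to $\Sigma$. All vector fields in Eq.~\eqref{eq:rev}, as well as $v_*$, are linear combinations of the $M_P$ with smooth coefficients. Both reversals therefore preserve $\Sigma$, and $p_\theta$ is supported there. Every coupling of $p_\theta$ with $p_0$ then has cost at least $g$.

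(ii) Choose $T_1$ so large that
\begin{equation}\label{eq:T1}
\ee^{\lambda T_1}\big[(1+\ee^{-3\lambda T_1/2})^n-1\big]<g .
\end{equation}
Since $H_*(\cdot,t)$ does not depend on $T$, the hypotheses on $[0,T]$ restrict to $[0,T_1]$. It suffices to treat $T=T_1$.

Suppose there were a sequence of Hamiltonians with $L\le\lambda$ and $\epsilon_v\to0$. Their backward flow maps are $\ee^{\lambda T_1}$-Lipschitz. By Eq.~\eqref{eq:gron}, a subsequence converges to $\Phi_*$ almost everywhere with respect to $p_{T_1}$. Since $p_{T_1}$ has full support and $\Phi_*$ is continuous, $\Phi_*$ is $\ee^{\lambda T_1}$-Lipschitz everywhere. By (i) it maps $\Sigma$ into $\Sigma$, so
\begin{equation}
g=\EE_{p_{T_1}}D(\Phi_*\psi,\Sigma)\le\ee^{\lambda T_1}\,\EE_{p_{T_1}}D(\psi,\Sigma)\le\ee^{\lambda T_1}\big[(1+\ee^{-3\lambda T_1/2})^n-1\big],
\end{equation}
where the last step is Lemma~\ref{lem:couple}. This contradicts Eq.~\eqref{eq:T1}.
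\end{proof}

\end{document}
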